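# The Price of Vocabulary-size-independence in Masked Diffusion: pair statistics have a threshold at $S=\sqrt d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Kan et al. (2026) show that masked diffusion generates sequences of length $d$ with $\tilde O(d)$ score evaluations, in any integral probability metric (IPM) and for any vocabulary size $S$. One might hope that weak IPMs are much cheaper. Known lower bounds for general samplers leave this open, because their hard distributions have nearly uniform low-order marginals.

We study total variation on pairs of positions and find a sharp threshold in the vocabulary size. If $S\ge d^{1/2+\gamma}$, every sampler needs $\Omega(d)$ evaluations to match the pair marginals to a small constant accuracy, even when the score entropy loss is smaller than any prescribed inverse power of $d$. If $S\le d^{1/2-\gamma}$, then $d^{1-\Omega(\gamma)}$ evaluations suffice for every data distribution. The optimal step complexity therefore depends polynomially on $S$. For exact scores and unrestricted vocabularies, we determine the optimal complexity of every $k$-gram metric to within one evaluation. For pairs and accuracy $\epsilon$ it is $(1-\sqrt\epsilon)d+O(1)$.

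## 1 Introduction

A masked diffusion model predicts all masked tokens in one network evaluation, so it may need far fewer evaluations than there are tokens. Kan et al. (2026) propose two requirements for a theory of these models. Its bounds should not grow with the vocabulary size, and they should cover the weak metrics used in applications, such as $k$-gram total variation. Their uniformization bound meets both, with $O(d\log(d/\epsilon))$ expected steps for a constant noise schedule.

That bound charges as much for pair statistics as for the law of the whole sequence. For the whole sequence, a nearly linear cost is known to be necessary (Chen et al., 2025; Chen & Wang, 2026). The hard distributions in those results are codes, and a uniformly random string matches their pair statistics with no evaluations at all. We ask whether pair statistics are cheaper in general. The answer depends on the vocabulary.

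**Table 1.** Score evaluations for masked diffusion at small fixed accuracy. Lower bounds apply to arbitrary samplers.

| Reference | Metric | Vocabulary | Evaluations |
|---|---|---|---|
| This work, Thm 1 | pairs | $S\ge d^{\alpha}$ | $\Omega(\min\{d,\ d^{1/2+\alpha-\gamma}\})$ |
| This work, Thm 2 | pairs | any | $\tilde O((Sd)^{2/3})$ |
| This work, Thm 4 | pairs, exact scores | worst case | $(1-\sqrt\epsilon)d+O(1)$ |
| Kan et al. (2026) | any IPM | any | $\tilde O(d)$ |
| Chen & Wang (2026) | whole sequence | binary | $\tilde\Omega(d)$ |

Our contributions are the following.

- We prove a **linear lower bound for pair statistics** once $S\ge d^{1/2+\gamma}$. It allows adaptive queries, remasking and unlimited computation.
- We give a **sublinear sampler** for $S\le d^{1/2-\gamma}$, so the exponent $1/2$ is sharp.
- We find the **optimal vocabulary-independent tradeoff** between evaluations and $k$-gram error for exact scores.

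The main lower bound combines three mechanisms.

- A **random system of pair constraints** has explicit local marginals, but can be nearly satisfied only after many tokens have been examined.
- A **consistent random coloring** prevents one evaluation from examining many more than $\sqrt d$ new tokens.
- A **codebook of hidden size**, taken from earlier lower bounds, prevents long contexts from revealing anything further.

Related work is discussed in Appendix A.

## 2 Problem Formulation

**Notation.** The data law $p$ is a distribution on $[S]^d$, and $X\sim p$. The mask is an additional symbol. A *context* is a partial string $x_R$ with $R\subsetneq[d]$. We write $p_R$ for the marginal on $R$, and $p_j(\cdot\mid x_R)$ for the conditional law of $X_j$. Entropy is denoted by $H$, and the binary entropy function in bits by $H_2$.

**Scores and Denoisers.** Under the masked rate, a token is still visible at time $t$ with probability $u_t=\exp(-\int_0^t\beta)$. The score for revealing the value $v$ at position $j$ is $\frac{u_t}{1-u_t}\,p_j(v\mid x_R)$ (Ou et al., 2025). We consider estimated scores of the same form, with $p_j$ replaced by a *denoiser* $\tilde p_j$ defined on all contexts. One *evaluation* at $x_R$ returns the distributions $\tilde p_j(\cdot\mid x_R)$ for all $j\notin R$.

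**Training Loss.** Define
$$\mathrm{err}(R,j)=\mathbb E\,\mathrm{KL}\big(p_j(\cdot\mid X_R)\,\|\,\tilde p_j(\cdot\mid X_R)\big),\qquad \mathcal L=\sum_{r=0}^{d-1}\ \mathop{\mathbb E}_{|R|=r,\ j\notin R}\mathrm{err}(R,j),$$
where $(R,j)$ is uniform in each summand. After the substitution $u=u_t$, the score entropy loss of Kan et al. up to time $T$ becomes
$$\mathcal L_{\rm SE}=\sum_R\sum_{j\notin R}\mathrm{err}(R,j)\int_{u_T}^1u^{|R|}(1-u)^{d-|R|-1}\,du .$$
Thus $\mathcal L_{\rm SE}\le\mathcal L$, with equality in the limit $u_T\to0$.

**Metrics.** The $k$-gram total variation is the IPM
$$\mathrm{TV}_k(p,p')=\max_{|I|=k}\mathrm{TV}(p_I,p'_I).$$
As in Kan et al., the $k$ positions are arbitrary. It is nondecreasing in $k$, so a lower bound for $k=2$ applies to all $k\ge2$. With exact scores, one evaluation achieves $\mathrm{TV}_1=0$.

**Samplers.** A sampler is any randomized algorithm that evaluates the denoiser at adaptively chosen contexts and outputs a string. Let $N^\star(d,S,\epsilon,\eta)$ be the least $N$ for which some sampler, using at most $N$ evaluations, achieves $\mathrm{TV}_2\le\epsilon$ for every pair $(p,\tilde p)$ with $\mathcal L\le\eta$.

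## 3 Main Results

All proofs are in the appendices.

### 3.1 Main Theorem

**Theorem 1 (Lower Bound for Pair Statistics).** *Fix $0<\gamma\le\alpha\le1$ and $A\ge1$. There are $\epsilon=\epsilon(\gamma)>0$ and $c=c(\alpha,\gamma,A)>0$ such that, for all sufficiently large $d$ and all $S\ge d^\alpha$,*
$$N^\star(d,S,\epsilon,d^{-A})\ \ge\ \min\{cd,\ d^{1/2+\alpha-\gamma}\}.$$

**Remark (Expected Cost).** A sampler with expected cost $N$ and error $\epsilon/2$ can be stopped after $2N/\epsilon$ evaluations, and then has error at most $\epsilon$. Theorem 1 therefore also bounds expected step complexity, up to constants.

### 3.2 The Vocabulary Threshold

**Theorem 2 (Upper Bound for Pair Statistics).** *There is a universal constant $C$ such that, for $d,S\ge2$, $\epsilon\in(0,1)$ and $\eta\le\epsilon^2d^{-4}$,*
$$N^\star(d,S,\epsilon,\eta)\ \le\ \min\{d,\ C\epsilon^{-4}(Sd)^{2/3}\log^2d\}.$$

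The quantities $S\sqrt d$ and $(Sd)^{2/3}$ both reach $d$ at $S=\sqrt d$. Taking $\gamma=\alpha-1/2$ in Theorem 1 gives the following.

**Corollary 3 (Sharp Threshold).** *Let $S=\lceil d^\alpha\rceil$ and $\eta=d^{-A}$, with $\alpha\in(0,1]$ and $A\ge5$ fixed.*

1. *If $\alpha<1/2$, then $N^\star\le d^{1-(1-2\alpha)/3+o(1)}$ for every fixed $\epsilon>0$.*
2. *If $\alpha>1/2$, then $N^\star=\Theta(d)$ for every sufficiently small fixed $\epsilon>0$.*

**Remark (Polynomial Dependence on the Vocabulary).** Entropy-based analyses of parallel sampling lose only logarithmic factors in $S$. Corollary 3 excludes every bound of the form $C(\epsilon)\,d^{1-\Omega(1)}S^{o(1)}$ for pair statistics, even though $\tilde O(d^{2/3})$ evaluations suffice for each fixed vocabulary.

### 3.3 Step Complexity with Exact Scores

Kan et al. assume that the estimated score is pointwise within a constant factor of the true score. Theorem 2 does not need this assumption, and the denoiser behind Theorem 1 need not satisfy it. With larger vocabularies, the linear lower bound holds even for exact scores.

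Let $\mathcal E_k(N)$ be the supremum over $S$ of the minimax $\mathrm{TV}_k$ error with $N$ evaluations, when $p$ has full support and the denoiser is exact. Define
$$e_k(N)=1-\frac{\binom Nk+(d-N)\binom N{k-1}}{\binom dk}.$$
This is the probability that a uniform $k$-subset of $[d]$ has at least two elements outside a fixed $N$-subset.

**Theorem 4 (Optimal Vocabulary-independent Error).** *For $2\le k\le d$ and $1\le N\le d$,*
$$e_k(N)\le\mathcal E_k(N)\le e_k(N-1).$$

Since $e_2(N)=\binom{d-N}2/\binom d2$, pair accuracy $\epsilon$ costs $(1-\sqrt\epsilon)d+O(1)$ evaluations. Under its own hypotheses, the masked step bound of Kan et al. is thus optimal up to its logarithm for every $k$-gram metric with $k\ge2$.

## 4 Conclusion

For vocabularies polynomially larger than $\sqrt d$, matching pair statistics costs a constant fraction of autoregressive generation in the worst case. For vocabularies polynomially smaller than $\sqrt d$, it is polynomially cheaper.

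Several questions remain open. Below the threshold, our bounds leave a gap between roughly $S\sqrt d$ and $(Sd)^{2/3}$. The accuracy in Theorem 1 tends to zero with $\gamma$, and its constants are far from practical. The sampler of Theorem 2 saves evaluations but solves an exponentially large linear program. We do not treat the uniform rate.

# Appendix

## A Related Work

**Lower Bounds.** The closest results are the linear and nearly linear query bounds of Chen et al. (2025) and Chen & Wang (2026). They hide the dimension of an MDS code and the size of a random codebook, respectively. Xun & Price (2026) use the latter construction for Gaussian diffusion, and we use it as one component of ours. These results concern the law of the whole sequence.

Liang et al. (2026) and Dmitriev et al. (2026) prove lower bounds for the Euler and $\tau$-leaping samplers. Our example for Theorem 4 adds hidden shifts to the shared-bit construction of Liang et al., which makes it hard for every sampler. Feng et al. (2025) show that the cost of standard masked samplers differs between perplexity and sequence error rate.

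**Upper Bounds.** Anari et al. (2024, 2025) obtain sublinearly many parallel *rounds*, with many contexts evaluated in each round. We count individual contexts. The entropy step in Theorem 2 is the pinning argument of Montanari (2008) and Raghavendra & Tan (2012), applied to blocks as in Chen et al. (2025).

**Other Tools.** Combining expansion with bounded independence is a standard idea in expander codes (Sipser & Spielman, 1996) and integrality gaps (Benabbas et al., 2012). Lemma 6 is inspired by the one-dependent colorings of Holroyd & Liggett (2016). The counting in Lemma 8 is in the spirit of Feige et al. (2020).

## B Proof Sketch

Each token carries one of almost $S$ labels. The data satisfy a random constraint on every edge of a sparse graph on the positions. A sampler with accurate pair marginals must satisfy almost all of these constraints. To do so it has to examine almost $Sd$ position–label pairs.

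On typical contexts of length up to a small multiple of $d$, the true conditionals essentially depend only on the constraints that involve the context. An evaluation then reveals information only about the labels it contains. We extend this local rule to all contexts, except long ones that agree with a hidden codeword. The exception keeps the loss small, and a sampler needs $\Omega(d)$ evaluations to encounter it.

Finally, hidden links between labels forbid equal colors. A context with many more than $\sqrt d$ new labels almost surely breaks such a rule and receives an uninformative answer. The sampler must therefore pay about $\min\{d,\ Sd/\sqrt d\}$.

For the upper bound, revealing about $b^2$ random positions makes random blocks of $b$ further positions nearly independent. About $Sd/b$ evaluations then estimate all conditional pair marginals. The two costs balance at $b=(Sd)^{1/3}$.

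## C Proof of Main Theorems

### C.1 Proof of Theorem 1

**Parameters.** Constants may depend on $\alpha,\gamma,A$, and $d$ is large. Set
$$\delta=\frac{\gamma^2}{100},\qquad D=\Big\lfloor\frac{\alpha\log_2d}{1/2+6\delta}\Big\rfloor,\qquad M=\lceil2^{(1/2+3\delta)D}\rceil,\qquad \ell=\lfloor\delta D\rfloor,\qquad q=2^\ell .$$
Note that $D\ge\alpha\log_2d$. Put $A'=A+3$ and $C_0=\lceil6/\alpha\rceil$, and choose the following constants in order:

- $\epsilon\in(0,1/4)$ with $H_2(2\epsilon)\le\delta$;
- $\rho\in(0,\delta]$ with $C_0H_2(2\rho/C_0)\le\delta/2$;
- $c_1\in(0,\delta\rho/4]$ with $d\,2^{C_0D}(2c_1)^{\rho D}\le d^{-2A'}$;
- integers $w$ and $\kappa$ with $q^{-w/2}\le d^{-2A'}$ and $\delta\kappa\ge2A'+1$.

Let $m=\lfloor c_1d\rfloor$ and $c=c_1/(8w+4)$.

Lemma 5 provides a graph $G=([d],E)$ and a vector $\xi_{i,e}\in\mathbb F_2^\ell$ for each edge $e$ and endpoint $i$. Lemma 6 provides a constant $Q$ and laws $\nu_\Gamma$ on proper $Q$-colorings, for graphs $\Gamma$ whose components have at most $\kappa$ vertices. For every other graph set $\nu_\Gamma\equiv0$.

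**Tokens.** A token is
$$(a,\sigma,\tau,z)\in\Omega=[M]\times\mathbb F_2^\ell\times[Q]\times[q].$$
We call its parts the *label*, *pad*, *color* and *code symbol*. Since $|\Omega|\le2Q\,2^{(1/2+5\delta)D}\le d^\alpha$, we may regard $\Omega$ as a subset of $[S]$. In queries and outputs, any other letter is read as a fixed element of $\Omega$.

A *node* is a pair $(i,a)$ of a position and a label. A context $x_R$ has the $|R|$ nodes $(i,a_i)$, $i\in R$.

**The random instance.** Draw the following independently.

1. A fair bit $\phi(u,v)$ for each unordered pair of nodes whose positions are adjacent in $G$.
2. A bit $g(u,v)$ with mean $\lambda=d^{-1-\delta}$ for each unordered pair of nodes at distinct positions. The nodes are *linked* if this bit is one.
3. An integer $K$ uniform in $\{m+1,\dots,2m\}$, and a list of $q^K$ independent uniform codewords in $[q]^d$.

For an edge $e=ij$ define
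$$\chi_e(a,\sigma)=(-1)^{\langle\xi_{i,e},\sigma_i\rangle+\langle\xi_{j,e},\sigma_j\rangle+\phi((i,a_i),(j,a_j))}.$$
The edge is *satisfied* if $\chi_e=1$. This depends only on the tokens at $i$ and $j$. Let $\Gamma(a_R)$ be the graph on $R$ that joins two positions when their nodes are linked.

The data law $p$ is generated in three steps.

- Draw $(a,\sigma)$ uniformly among the assignments that satisfy every edge. If there are none, use all assignments.
- Draw $\tau\sim\nu_{\Gamma(a)}$. If $\Gamma(a)$ has a component larger than $\kappa$, use a fixed coloring.
- Independently, draw $z$ uniformly from the list of codewords.

**The denoiser.** Let $E(R)$ be the set of edges of $G$ inside $R$. Define the local weights
$$\psi_R=\prod_{e\in E(R)}(1+\chi_e),\qquad \mu_R(x_R)=(Mq^2)^{-|R|}\,\psi_R(a_R,\sigma_R)\,\nu_{\Gamma(a_R)}(\tau_R).$$
Let $\hat p_j(\cdot\mid x_R)$ be proportional to $\mu_{R\cup j}(x_R,\cdot)$, or uniform on $\Omega$ if this function vanishes identically. With $\zeta=d^{-A'}$, put
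$$p^{\rm loc}=(1-\zeta)\hat p+\zeta\,\mathrm{Unif}(\Omega).$$
Two properties follow from the definition.

- **(L1)** The answer of $p^{\rm loc}$ at $x_R$ depends on the instance only through entries of $\phi$ and $g$ that involve a node of $x_R$.
- **(L2)** If $x_R$ gives two linked nodes the same color, the answer is uniform.

The denoiser handed to the sampler is
$$\tilde p_j(\cdot\mid x_R)=\begin{cases}p_j(\cdot\mid x_R)&\text{if }|R|\ge K-w\text{ and }p_R(x_R)>0,\\ p^{\rm loc}_j(\cdot\mid x_R)&\text{otherwise.}\end{cases}$$

**Step 1: the loss is small.** Condition on $K$. Sizes $r\ge K-w$ contribute nothing to $\mathcal L$. Fix $r<K-w$ and take $(R,j)$ uniform with $|R|=r$.

Call a set *sparse* if it has at most $2m$ elements and contains at most $\rho D$ neighbors of each vertex of $G$. Degrees in $G$ are at most $C_0D$, and $R\cup j$ contains any given $s$ positions with probability at most $(2c_1)^s$. Hence $R\cup j$ fails to be sparse with probability at most $d\,2^{C_0D}(2c_1)^{\rho D}\le d^{-2A'}$.

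Put $v(x_R)=\|p_j(\cdot\mid x_R)-\hat p_j(\cdot\mid x_R)\|_1$. The triangle inequality gives
$$p_R(x_R)\,v(x_R)\le\|(p_{R\cup j}-\mu_{R\cup j})(x_R,\cdot)\|_1+\Big|\sum_y\mu_{R\cup j}(x_R,y)-p_R(x_R)\Big| .$$
Summing over $x_R$ yields $\mathbb E_Xv(X_R)\le2\|p_{R\cup j}-\mu_{R\cup j}\|_1$. By Lemma 7 and $v\le2$, the mean of $v$ over the instance, $(R,j)$ and $X$ is $O(d^{-2A'})$.

Every entry of $p^{\rm loc}$ on $\Omega$ is at least $\zeta/d$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(p_j\,\|\,p_j^{\rm loc})\le\frac d\zeta\,(v+2\zeta)^2\le d\Big(\frac{4v}\zeta+8\zeta\Big).$$
Thus $\mathbb E\mathcal L=O(d^{2-A'})=O(d^{-A-1})$.

Call an instance *valid* if $\mathcal L\le d^{-A}$ and some assignment satisfies every edge. By Markov's inequality and Lemma 7, the instance is valid with probability $1-o(1)$.

**Step 2: evaluations reveal few nodes.** Consider a sampler that makes $N\le\min\{cd,d^{1/2+\alpha-\gamma}\}$ evaluations, and fix its random seed. To *explore* a node is to read all entries of $\phi$ and $g$ that involve it. Put $b=d^{1/2+\delta}$, and define an ideal run as follows.

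- A query with more than $b$ unexplored nodes receives the uniform answer, and nothing is read.
- For any other query, its unexplored nodes are explored one at a time, and the answer is given by $p^{\rm loc}$.
- At the end, the unexplored nodes of the output are explored.

By (L1), the ideal run depends only on the entries it has read. It is therefore independent of $K$ and the codewords. Also, given its history, the entries between unexplored nodes keep their original independent laws.

By (L2) and induction on the queries, the real and ideal runs coincide unless some query $x_R$ of the ideal run has one of three properties.

1. Its size is within $w$ of $K$. This has probability at most $(2w+1)/m$.
2. Its size exceeds $K+w$, and $z_R$ agrees with a codeword. This has probability at most $q^{-w}$.
3. It has more than $b$ unexplored nodes, and no two of these are both linked and equally colored. At least $b/Q$ of them share a color, so this has probability at most $\exp(-\Omega(\lambda b^2))=\exp(-\Omega(d^\delta))$.

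A union bound over the $N\le cd$ queries shows that the runs coincide with probability at least $3/4-o(1)$.

**Step 3: some pair marginal is wrong.** Since $\delta<\gamma\le\alpha\le1$, the number of explored nodes is at most
$$Nb+d\le2d\,(d^\alpha)^{1-\gamma+\delta}\le d\,2^{(1/2-\gamma/2+7\delta)D}.$$
By Lemma 8, the ideal output violates more than $2\epsilon|E|$ edges with probability $1-o(1)$.

Now average over the seed and the instance. There is a valid instance on which the real output violates more than $2\epsilon|E|$ edges with probability at least $2/3$. Some edge is then violated with probability greater than $\epsilon$. Under $p$ that edge is never violated, so the $\mathrm{TV}_2$ error exceeds $\epsilon$. ∎

### C.2 Proof of Theorem 2

Revealing the positions one at a time in uniformly random order uses $d$ evaluations. By the chain rule and convexity, the KL divergence from $p$ to the output law is at most $\mathcal L$. Pinsker's inequality gives $N^\star\le d$.

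We may now assume that the second bound in the theorem is smaller than $d$. Put
$$\theta=\frac\epsilon{20},\quad b=\lceil(Sd)^{1/3}\rceil,\quad m=\Big\lceil\frac{b^2\log S}{\theta^2}\Big\rceil,\quad n=\Big\lceil\frac S{\theta^2}\Big\rceil,\quad L=\Big\lceil\frac{\log d}{\theta^2}\Big\rceil .$$
For $C$ large, our assumption implies $S\le d$, $m+b\le\theta d/4$ and $d^3\eta\le\theta^2$.

**The sampler.** Run $L$ independent trials of the following procedure.

1. Draw a uniform ordering of $[d]$ and a uniform $r\in\{0,\dots,m-1\}$. Let $R$ be the first $r$ positions. Cut the rest into consecutive blocks of size $b$, discarding an incomplete last block.
2. Generate $Y_R$ one position at a time using $\tilde p$. With one more evaluation, obtain $\tilde\mu_i=\tilde p_i(\cdot\mid Y_R)$ for all $i\notin R$.
3. For $s=1,\dots,n$, draw independent $Y_i^s\sim\tilde\mu_i$ for $i\notin R$. Evaluate the denoiser at $(Y_R,Y_B^s)$ for every block $B$.
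4. Call $(i,j)$ *covered* if $i$ lies in a block $B$ and $j\notin R\cup B$. For such a pair set
$$P_{ij}=\frac1n\sum_{s=1}^n\delta_{Y_i^s}\otimes\tilde p_j(\cdot\mid Y_R,Y_B^s),$$
where $\delta_y$ is a point mass. For other pairs let $P_{ij}$ be uniform.

Let $\bar P_{ij}$ be the average over the trials. Choose a law $\hat p$ on $[S]^d$ that minimizes $\max_{i\ne j}\mathrm{TV}(\hat p_{ij},\bar P_{ij})$, and output a sample from it. The number of evaluations is at most $L(m+nd/b)=O(\epsilon^{-4}(Sd)^{2/3}\log^2d)$.

**One trial.** Let $p^\circ$ be the law of $X$ given $X_R=Y_R$, or $p$ if this is undefined. We claim that, for each $i\ne j$,
$$\mathbb E\,\mathrm{TV}(P_{ij},p^\circ_{ij})\le7\theta.\tag{1}$$
The pair is uncovered with probability at most $2(m+b)/(d-1)\le\theta$. It remains to bound the error by $6\theta$ when we condition on $r$ and on coverage, and then average uniformly over $r$. Until (1) is proved, all means are taken in this sense.

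Under this conditioning, $R$ and $B\setminus i$ are distributed as the first $r$ and the next $b-1$ terms of a uniform ordering $v_1,v_2,\dots$ of $[d]\setminus\{i,j\}$. Write $V_r=\{v_1,\dots,v_r\}$. Averaging over this ordering, define
$$f_1(r)=\mathbb EH(X_{v_{r+1}}\mid X_{V_r}),\quad f_2(r)=\mathbb EH(X_i\mid X_{V_r}),\quad f_3(r)=\mathbb EH(X_j\mid X_i,X_{V_r}).$$
Each of these functions $f$ is nonincreasing with values in $[0,\log S]$. By telescoping, the mean of $f(r)-f(r+s)$ is at most $s\log S/m$.

For fixed $r$, the chain rule shows that $\sum_{v\in B}H(X_v\mid X_R)-H(X_B\mid X_R)$ has average
$$\sum_{s=0}^{b-2}\big(f_1(r)-f_1(r+s)\big)+f_2(r)-f_2(r+b-1).$$
Similarly, $I(X_j;X_{B\setminus i}\mid X_R,X_i)$ has average $f_3(r)-f_3(r+b-1)$. Consequently,
$$\mathbb E\Big[\sum_{v\in B}H(X_v\mid X_R)-H(X_B\mid X_R)\Big]\le\theta^2,\qquad \mathbb E\,I(X_j;X_{B\setminus i}\mid X_R,X_i)\le\theta^2.\tag{2}$$

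Next, let $(R',j')$ be random with $|R'|$ fixed, and suppose its law is invariant under permutations that fix $i$ and $j$. Then
$$\mathbb E\,\mathrm{err}(R',j')\le d^2\eta\le\theta^2/d.\tag{3}$$
Indeed, applying a uniform permutation makes $(R',j')$ uniform. With probability at least $d^{-2}$ that permutation fixes $i$ and $j$, and in that case it preserves the law.

The KL divergence from the law of $X_{R\cup B}$ to that of $(Y_R,Y_B^1)$ equals the bracket in (2) plus $r+b\le d$ terms covered by (3). Its mean is at most $2\theta^2$. By Pinsker's inequality, these two laws have mean TV distance at most $\theta$.

Read any distance that involves an undefined conditional as one. Then
$$\begin{aligned}\mathrm{TV}(P_{ij},p^\circ_{ij})\le{}&\mathrm{TV}\Big(\frac1n\sum_s\delta_{Y_i^s},\ \tilde\mu_i\Big)+\mathrm{TV}\big(\tilde\mu_i,\ p_i(\cdot\mid Y_R)\big)\\&+\frac1n\sum_s\mathrm{TV}\big(\tilde p_j(\cdot\mid Y_R,Y_B^s),\ p_j(\cdot\mid Y_R,Y_i^s)\big).\end{aligned}$$
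The first term has mean at most $\sqrt{S/n}\le\theta$. In the other two, replacing $(Y_R,Y_B^s)$ by $X_{R\cup B}$ costs at most $2\theta$ in total. After this replacement, the second term has mean at most $\theta$, by (3) and Pinsker's inequality. The third has mean at most $2\theta$: insert $p_j(\cdot\mid X_{R\cup B})$, and use (3) and the second bound in (2). This proves (1).

**Combining the trials.** Let $\bar p$ be the average of the $L$ laws $p^\circ$, and put $\Delta=\max_{i\ne j}\mathrm{TV}(\bar P_{ij},\bar p_{ij})$. Each distance in this maximum is at most an average of $L$ independent $[0,1]$-valued variables with mean at most $7\theta$. Hoeffding's lemma, applied to the maximum of at most $d^2$ such averages, gives
$$\mathbb E\Delta\le7\theta+\sqrt{\log(d^2)/(2L)}\le8\theta.$$
The law $\bar p$ is a candidate in the minimization, so $\mathrm{TV}_2(\hat p,\bar p)\le2\Delta$.

If $Y_R$ had the law of $X_R$, the mean of $p^\circ$ would be $p$. Hence $\mathrm{TV}(\mathbb E\bar p,p)\le\sqrt{\eta/2}\le\theta$. The output has law $\mathbb E\hat p$, so its $\mathrm{TV}_2$ error is at most $17\theta\le\epsilon$. ∎

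### C.3 Proof of Theorem 4

**Upper bound.** Generate $N-1$ uniformly chosen positions one at a time. With one more evaluation, draw all remaining positions independently from their conditionals. The law on $I$ is exact whenever at most one position of $I$ is left for the last step. This fails with probability $e_k(N-1)$.

**Lower bound.** Let $S=q^{d-1}$, and write the token at position $i$ as $(x_{i,j})_{j\ne i}\in\mathbb Z_q^{d-1}$. Draw independent uniform shifts $z_{ij}\in\mathbb Z_q$, one for each unordered pair. The pair $ij$ is satisfied if $x_{i,j}+x_{j,i}=z_{ij}$.

Let $p$ give weight $1-1/q$ to the uniform law on strings that satisfy all pairs, and weight $1/q$ to the uniform law on all strings. The density of $p_R$ relative to the uniform law is
$$q^{-1}+(1-q^{-1})\,q^{\binom{|R|}2}\,\mathbf 1\{\text{all pairs in }R\text{ are satisfied}\}.$$
The exact answer at $x_R$ therefore depends only on shifts that involve $R$. It is uniform if some pair in $R$ is violated.

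Exploring a position now means reading all of its shifts. In an ideal run, a query with at least two unexplored positions receives the uniform answer. For any other query, we explore its unexplored position, if there is one, and answer exactly.

A pair of unexplored positions is satisfied with conditional probability $1/q$. Hence the real and ideal runs differ with probability at most $N/q$. At most $N$ positions are explored, so an independent uniform $k$-set $I$ contains two unexplored positions with probability at least $e_k(N)$.

It follows that the real output violates a pair in $I$ with probability at least $e_k(N)-(N+1)/q$. Under $p$ this probability is at most $1/q$. For some choice of the shifts and of $I$, the error is thus at least $e_k(N)-(N+2)/q$. Let $q\to\infty$. ∎

## D Proof of Auxiliary Lemmas

We use the parameters and notation of Appendix C.1.

### D.1 Lemmas for the Construction

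**Lemma 5 (Constraint Graph).** *For large $d$ there is a graph $G=([d],E)$ with maximum degree at most $C_0D$, with $|E|\ge(1/2-\delta)Dd$, and with*
$$|E(U)|\le D|U|\Big(\frac{|U|}{2d}+\frac\rho4\Big)\qquad\text{for all }U\subseteq[d].\tag{4}$$
*There are also vectors $\xi_{i,e}\in\mathbb F_2^\ell$ such that, at each vertex $i$, any $2\rho D$ or fewer of them are linearly independent.*

*Proof.* Include each edge independently with probability $D/d$. A given degree exceeds $C_0D$ with probability at most $(e/C_0)^{C_0D}\le d^{-2}$. The lower bound on $|E|$ holds with probability $1-o(1)$ by Chebyshev's inequality.

A binomial variable with mean at most $\bar\mu$ exceeds $\bar\mu+t$ with probability at most $(1+t/\bar\mu)^{-t/2}$, by the Chernoff bound. For $|U|=u$, take $\bar\mu=Du^2/(2d)$ and $t=\rho Du/4$. Then (4) fails for $U$ with probability at most
$$\Big(1+\frac{\rho d}{2u}\Big)^{-\rho Du/8}\le\Big(1+\frac du\Big)^{-\rho^2Du/16},$$
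where we used Bernoulli's inequality. There are at most $(ed/u)^u\le(1+d/u)^{2u}$ sets of size $u$. Since $D\to\infty$, the total failure probability is at most $\sum_{u\ge1}2^{-(\rho^2D/16-2)u}=o(1)$.

At each vertex choose the vectors one at a time, avoiding all sums of at most $2\rho D$ earlier ones. The number of such sums is at most $2^{C_0DH_2(2\rho/C_0)}\le2^{\delta D/2}<2^\ell$. ∎

Uniform proper colorings would not serve our purpose, because their marginals depend on vertices outside the context. The next lemma removes this dependence.

**Lemma 6 (Consistent Colorings).** *For every $\kappa$ there is a $Q$ with the following property. To each finite graph $\Gamma$ whose components have at most $\kappa$ vertices, one can assign a law $\nu_\Gamma$ on proper $Q$-colorings so that the marginal of $\nu_\Gamma$ on any vertex set $R$ is $\nu_{\Gamma[R]}$.*

*Proof.* We first treat graphs with $n\le\kappa$ vertices, by induction on $n$, for all large $Q$. In addition to consistency, we maintain three properties:

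- the law is invariant under permutations of the colors;
- it is the product of the laws assigned to the components;
- each proper coloring has probability $(1+o(1))Q^{-n}$, uniformly as $Q\to\infty$.

For $n\le1$ use the uniform law. For a disconnected graph use the product over its components, which preserves all the properties.

Let $\Gamma$ be connected with $n\ge2$. Call a partition $\pi$ of its vertices *proper* if no block contains an edge. Let $U$ be the union of its nonsingleton blocks, and define $h(\pi)$ as follows.

- If $|U|<n$, let $h(\pi)$ be the probability under $\nu_{\Gamma[U]}$ that each of these blocks is monochromatic.
- If $|U|=n$, let $h(\pi)=Q^{|\pi|-n}$ for proper $\pi$, and zero otherwise.

In both cases $h$ vanishes on improper partitions and equals $(1+o(1))Q^{|\pi|-n}$ on proper ones.

Define $\omega$ recursively by $h(\pi)=\sum_{\pi'}\omega(\pi')$, where $\pi'$ ranges over $\pi$ and its coarsenings. A coarsening of an improper partition is improper, and a strict coarsening has fewer blocks. By induction on $|\pi|$, the function $\omega$ also vanishes on improper partitions and equals $(1+o(1))Q^{|\pi|-n}$ on proper ones. Its total mass is the value of $h$ at the partition into singletons, which is one. For large $Q$ it is therefore a probability distribution.

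Define $\nu_\Gamma$ by drawing $\pi\sim\omega$ and giving the blocks distinct uniformly random colors. The three listed properties hold. For every $\pi$, the probability that all of its blocks are monochromatic is $h(\pi)$.

For consistency, let $R$ be a proper subset of the vertices. Take a partition of $R$ and extend it by singletons. By the definition of $h$ and the induction hypothesis, its blocks are all monochromatic with the same probability under $\nu_\Gamma$ and $\nu_{\Gamma[R]}$. These probabilities determine a color-invariant law, by the same recursion as above. Hence the two laws agree on $R$.

For larger graphs, take the product over components. ∎

### D.2 Lemma for the Training Loss

**Lemma 7 (Marginals Are Local).** *With probability at least $1-2^{-d}$, some assignment satisfies every edge. Moreover, conditionally on $K$, every sparse set $R$ with $|R|\le K-w$ satisfies*
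$$\mathbb E\|p_R-\mu_R\|_1=O(d^{-2A'}).$$

*Proof.* We treat the parts of a token in turn.

*Labels and pads.* Let $y=(a,\sigma)$ be a uniform assignment, and put $\bar\psi_R(y_R)=\mathbb E_y[\psi_{[d]}\mid y_R]$. With $\chi_F=\prod_{e\in F}\chi_e$, expanding the product gives
$$\bar\psi_R-\psi_R=\sum_{F\subseteq E,\ F\not\subseteq E(R)}\mathbb E_y[\chi_F\mid y_R].\tag{5}$$
For such an $F$, let $W\ne\emptyset$ be the set of vertices outside $R$ that it touches. Averaging over the pad at $i\in W$ makes the term vanish unless $\sum_{e\in F,\,e\ni i}\xi_{i,e}=0$. This requires more than $2\rho D$ edges of $F$ at $i$, of which at most $\rho D$ lead to $R$.

For a surviving term, $G[W]$ therefore has minimum degree greater than $\rho D$. By (4), $|W|>\rho d/2$. Hence $|R|\le2c_1d\le\delta|W|$. Applying (4) again, the number of surviving sets $F$ with a given $W$ is at most
$$2^{|E(W\cup R)|}\le2^{(1/2+\delta)(1+\delta)D|W|}\le2^{(1/2+2\delta)D|W|}.$$

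Square (5) and average over $\phi$ and $y_R$. The resulting terms are $\mathbb E[\chi_F(y)\chi_{F'}(y')]$, where $y$ and $y'$ agree on $R$ and are independent elsewhere.

If $F\ne F'$, an edge in their symmetric difference contributes a fair sign that appears only once, so the term is zero. If $F=F'$, the average over $\phi$ is zero unless the labels of $y$ and $y'$ agree on all of $W$. That event has probability $M^{-|W|}$. Thus
$$\mathbb E(\bar\psi_R-\psi_R)^2\le\sum_{W:\,|W|>\rho d/2}2^{-\delta D|W|}\le2^{d-\delta\rho Dd/2}\le2^{-d}.$$

Let $Z=\mathbb E_y\psi_{[d]}$. The case $R=\emptyset$ gives $\mathbb E(Z-1)^2\le2^{-d}$. A satisfying assignment exists exactly when $Z>0$, which proves the first claim.

Let $P_R$ be the law of $(a_R,\sigma_R)$ under $p$. If $Z>0$, its density relative to the uniform law is $\bar\psi_R/Z$. Hence $\|P_R-(Mq)^{-|R|}\bar\psi_R\|_1=|1-Z|$, and this identity also holds when $Z=0$. It follows that
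$$\mathbb E\|P_R-(Mq)^{-|R|}\psi_R\|_1\le2\cdot2^{-d/2}.$$

*Colors.* The labels under $p$ are independent of $g$. Averaged over the instance, $\Gamma(a)$ is thus an Erdős–Rényi graph with edge probability $\lambda$. Counting trees on $\kappa+1$ vertices shows that it has a component larger than $\kappa$ with probability $O(d^{\kappa+1}\lambda^\kappa)=O(d^{-2A'})$. Outside this event, Lemma 6 shows that the conditional law of $\tau_R$ given $(a,\sigma)$ is exactly $\nu_{\Gamma(a_R)}$.

*Code symbols.* The law of $z_R$ is the empirical distribution of $q^K$ uniform samples from a set of size $q^{|R|}$. Its expected $\ell^1$ distance from the uniform law is at most $q^{(|R|-K)/2}\le d^{-2A'}$.

Each $\nu_\Gamma$ has mass at most one, and $z$ is independent of the other parts. The triangle inequality combines the three estimates. ∎

### D.3 Lemma for the Exploration Process

**Lemma 8 (Few Explored Nodes Leave Many Violations).** *Let $T=\lfloor d\,2^{(1/2-\gamma/2+7\delta)D}\rfloor$. Suppose a deterministic procedure explores at most $T$ distinct nodes, one per step, with each choice depending only on the entries already read. Suppose it outputs an assignment $(a,\sigma)$ whose nodes have all been explored. With probability $1-o(1)$, this assignment violates more than $2\epsilon|E|$ edges.*

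*Proof.* Put $n=\lfloor\gamma d/2\rfloor$. A *certificate* consists of:

- a set $J\subseteq[T]$ of $n$ steps and a set $U\subseteq[d]$ of $n$ positions;
- labels $a_i$ for $i\notin U$, and pads $\sigma_i$ for all $i$;
- a set $F\subseteq E$ with $|F|\le2\epsilon|E|$.

The run *realizes* the certificate if three conditions hold.

1. The nodes explored at the steps in $J$ occupy each position of $U$ once. This defines $a_i$ for $i\in U$.
2. No node $(i,a_i)$ with $i\notin U$ is explored by step $\max J$.
3. The assignment $(a,\sigma)$ violates exactly the edges in $F$.

If the output violates at most $2\epsilon|E|$ edges, then some certificate is realized: use the $n$ nodes of the output that were explored first.

*Number of certificates.* By (4), $|E|\le Dd$. The number of certificates is at most
$$\binom Tn\,2^d\,M^{d-n}\,2^{\ell d}\,2^{H_2(2\epsilon)Dd}.$$
Using $\binom Tn\le(eT/n)^n$, its binary logarithm is at most
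$$\Big[\frac\gamma2\Big(\frac12-\frac\gamma2+7\delta\Big)+\Big(1-\frac\gamma2\Big)\Big(\frac12+3\delta\Big)+2\delta\Big]Dd+O(d)\le\Big(\frac12-\frac{\gamma^2}4+9\delta\Big)Dd+O(d).$$

*Probability of one certificate.* Fix a certificate and follow the run up to step $\max J$. Reject if the run ends earlier, or as soon as a chosen node contradicts condition 1 or 2.

When a node $(i,a_i)$ is chosen at a step in $J$, inspect the bits $\phi((i,a_i),(j,a_j))$ for all neighbors $j\notin U$ of $i$. Both nodes were unexplored before this step, so these bits are independent and fair given the past. After step $\max J$, inspect the corresponding bits for all edges with both endpoints outside $U$. These bits are still unread.

Realization requires all $|E|-|E(U)|$ inspections to take place. Each must return a value prescribed in advance by $\sigma$ and $F$. By Lemma 5, the probability of this is at most
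$$2^{-(|E|-|E(U)|)}\le2^{-(1/2-\gamma^2/8-2\delta)Dd}.$$

Since $\gamma^2=100\delta$, the union bound over certificates is at most
$$2^{(-\gamma^2/8+11\delta)Dd+O(d)}\le2^{-\delta Dd+O(d)}=o(1).\qquad∎$$
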